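# ONE REVERSED EDGE MAKES SPARSE REPAIR OF A CAUSAL DIAGRAM NP-HARD

Claude

*Autonomous unpublished manuscript*

Oates, Kasza, Simpson and Forbes (1) vet an expert's causal diagram by adding edges until it agrees with the conditional independences in the data. They treat experts whose edges are compatible with a true causal order, and suggest that other experts call for learning the graph from scratch. This note shows that even knowing the graph is not enough.

Suppose that the true DAG is supplied and has bounded degree, and that the expert is compatible with a true causal order apart from one reversed edge. For every ε > 0, it is NP-hard to tell whether there is a repair of bounded in-degree, or whether every repair contains a complete graph on a fraction 1 − ε of the variables. The degree bounds depend on ε. In contrast, for a fully compatible expert, the edges shared by all sparsest repairs can be found in polynomial time from the true Markov equivalence class. This needs no counterpart of assumption (A3) in the corrected supplement to (1). All results concern the oracle setting with no unmeasured variables.

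Sec. 1 reviews earlier work and Sec. 2 fixes notation. Sec. 3 proves the lower bound and a version for approximate fit. Secs. 4 and 5 give algorithms for two neighbouring cases. Sec. 6 discusses the results and Sec. 7 contains pseudo-code.

## 1. SPARSITY CONSIDERATIONS

A full diagram fits every distribution, but gives inefficient estimates (1). The value of vetting therefore depends on how many edges it can leave out while retaining all of the expert's. We ask how large a saving an efficient method can guarantee.

The closest hardness results have other sources of difficulty. Chickering, Heckerman and Meek (2) prove that finding the smallest DAG model of a distribution is NP-hard, using hidden variables. They point out that the problem is tractable for distributions faithful to a DAG of bounded in-degree. Peña (3) proves NP-hardness of finding a smallest DAG that represents three given DAGs. Both results concern exact optimisation. Harviainen, Sommer and Sorge (4) prove inapproximability of score maximisation, where local scores are supplied as input. In our instances there is a single known DAG with at most two parents per vertex, so the unconstrained problem is trivial. The difficulty comes entirely from retaining the expert's edges.

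On the algorithmic side, Meek (5) completes the orientation of an equivalence class when the background knowledge concerns true edges. With latent variables, complete identification under background knowledge is NP-hard (6). Vetting differs from both settings because the expert may assert edges that do not exist. Our algorithms borrow sink elimination from Dor and Tarsi (7) and a dynamic programme from Arnborg, Corneil and Proskurowski (8).

## 2. NOTATION AND REPAIRED DIAGRAMS

Let $G$ be the true DAG and $G_0$ the expert's DAG, on a set $V$ of $n$ variables. As in (1), the expert is *directionally informed* if $G\cup G_0$ is acyclic, and *strongly incorrect* otherwise. The in-degree of a DAG is the largest number of parents of any vertex.

**Definition. (Repair).** A repair of $G_0$ is a DAG $H\supseteq G_0$ such that every d-separation in $H$ also holds in $G$. A repair is *sparsest* if it has the fewest edges.

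Under the Markov and faithfulness assumptions, the repairs are exactly the supergraphs of $G_0$ that assert no false independence. Finding a sparsest one is our formalisation of the search in Sec. 4 of the supplement to (1).

For $R\subseteq V$, an *$R$-walk* is a walk in $G$ whose interior colliders lie in $R$ and whose interior non-colliders lie outside $R$. Vertices may repeat. For distinct $x,y\in R$, write $x\sim_R y$ if an $R$-walk joins them. This holds if and only if $x$ and $y$ are d-connected given $R\setminus\{x,y\}$ (9).

Given an ordering $\pi$ of $V$, let $R_y$ consist of $y$ and its predecessors. Let $G_\pi$ contain $x\to y$ whenever $x$ precedes $y$ and $x\sim_{R_y}y$. We use the following standard fact (3,10):

(F) A DAG with topological ordering $\pi$ has only d-separations that hold in $G$ if and only if it contains $G_\pi$.

Thus $G_\pi\cup G_0$ is a repair whenever $\pi$ is a topological ordering of $G_0$, and every repair contains a graph of this form.

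## 3. LOWER BOUNDS FOR ONE REVERSED EDGE

**Proposition 1. (Bounded or nearly full).** For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, given $G$ and $G_0$, it is NP-hard to distinguish between the following cases:

- (Y) Some repair has in-degree at most $K$.
- (N) Every repair contains a complete subgraph on at least $(1-\varepsilon)n$ vertices.

This remains true when all of the following hold:

I. Every vertex of $G$ has at most two parents and at most $K$ children.

II. $G_0$ is a union of vertex-disjoint directed paths.

III. $G_0$ contains the reversal of one true edge, and deleting it leaves a directionally informed expert.

Consequently, for some $\delta>0$, it is NP-hard to approximate the minimum number of edges in a repair within a factor $\delta n$. This is optimal up to the constant. Indeed, a factor $n$ is achieved by completing $G_0$ to a full diagram on the vertices that meet an edge of $G$ or $G_0$.

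The proof uses three published results.

- It is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least $1/10$ of the clauses (11).
- For fixed even $d\ge4$ and all large $m$, one can construct in polynomial time a $d$-regular graph on $m$ vertices whose non-trivial eigenvalues have modulus at most $\lambda=2\sqrt d$ (12, Theorem 1.3).
- In such a graph, the number of edges between vertex sets $S$ and $T$ differs from $d|S||T|/m$ by at most $\lambda\sqrt{|S||T|}$ (13).

Put $\eta=\varepsilon/40$, fix an even $d>160/\eta$, and let $\Gamma$ be such a graph on $\{1,\dots,m\}$. For a vertex set $F$, let $\Gamma_F$ join two distinct vertices whenever they have a common $\Gamma$-neighbour in $F$. The next lemma is a standard type of expansion argument; see (14).

**Lemma 1.** If $|F|\ge m/20$, there is a set $Z$ with $|Z|<\eta m$ such that any two vertices outside $Z$ are at distance at most $2\log_2m+3$ in $\Gamma_F$.

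*Proof:* Suppose $|S|\ge\eta m$, and let $T$ be the set of vertices with no $\Gamma$-neighbour in $S$. The edge estimate gives $|S||T|\le4m^2/d$, so $|T|<m/40$. Hence, for any two disjoint sets of size at least $\eta m$, some member of $F$ has a neighbour in each. The two sets are therefore joined by an edge of $\Gamma_F$.

Write $N(S)$ for the set of $\Gamma_F$-neighbours of $S$ outside $S$. Choose $Z$ as large as possible subject to $|Z|\le2\eta m$ and $|N(Z)|\le|Z|$. At least $(1-4\eta)m\ge\eta m$ vertices lie outside $Z\cup N(Z)$, so $|Z|<\eta m$ by the previous paragraph.

If $S$ is non-empty and disjoint from $Z$, with $|S|\le\eta m$, then $|N(S)\setminus Z|>|S|$. Otherwise $Z\cup S$ would contradict the choice of $Z$. Balls in $\Gamma_F-Z$ thus double in size at each step until they exceed $\eta m$ vertices. Any two balls of radius $\lceil\log_2m\rceil$ consequently meet or are joined by an edge. ∎

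*Proof of Proposition 1:* Take a formula with $m$ clauses. By repeating all clauses equally often, we may assume that $m$ is large. Identify the clauses with the vertices of $\Gamma$.

*The true DAG.* Create *hubs* $h_1,\dots,h_m$, and give each hub $B=\lceil12d^2/\varepsilon\rceil$ children, called *leaves*. For each clause $C$ and each pair $i<j$ of neighbours of $C$ in $\Gamma$, add a path between $h_i$ and $h_j$, called a *link* of $C$.

The link passes through $w_0=h_i,\ w_1,\ w_2,\ w_3=h_j$. Its segment between $w_{r-1}$ and $w_r$ depends on the $r$th literal of $C$:

$$
\begin{aligned}
\text{literal }\neg x:&\qquad w_{r-1}\to a\leftarrow w_r,\\
\text{literal }x:&\qquad w_{r-1}\to c\leftarrow b\to c'\leftarrow w_r.
\end{aligned}
$$

All interior vertices of a link are new, and there are at most 11 of them. Call $w_1,w_2$ *joints* and $c,c'$ *connectors*. Call $a$ a *sink switch* of $x$ and $b$ a *source switch* of $x$.

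Every vertex has at most two parents and degree at most $\Delta=B+d^2$. Also $n\le m(B+6d^2)$, so the leaves number at least $(1-\varepsilon/2)n$.

*The expert's diagram.* The *main path* of $G_0$ runs through all connectors, then all leaves, and then all hubs and joints, beginning with the hub that is the parent of the last leaf. For each Boolean variable $x$, a further path runs through the sink switches of $x$ and then through its source switches.

The edge from the last leaf to its hub reverses a true edge. After it is deleted, both graphs are consistent with an ordering that lists hubs and joints, then sink switches, source switches, connectors and leaves. This establishes II and III.

Every vertex of $G$ is a source or a sink. Call a vertex *open* for $R$ if it is a source outside $R$ or a sink inside $R$, and *closed* otherwise. Then $x\sim_R y$ if and only if some path between $x$ and $y$ has only open interior vertices.

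*Satisfiable formulas.* Fix a satisfying assignment. Let $\pi$ list the paths of the true variables, then the main path, and then the paths of the false variables. For every initial segment $R$ of $\pi$, every link has a closed interior vertex:

- If $R$ ends before the main path, consider a true literal of the link's clause. Its connectors, or its sink switch, lie outside $R$ and are closed.
- If $R$ ends within the main path, the switch of a true literal is closed.
- If $R$ contains the main path, the joints are closed.

A path with open interior therefore contains no whole link, and so contains at most one hub. Let the *star* of a hub consist of the hub, its leaves and the interiors of its links. A star has at most $11\Delta+1$ vertices. Each vertex lies in at most two stars, and its parents in $G_\pi$ lie in those stars. The expert adds at most one further parent. Thus (Y) and I hold with $K=22\Delta+2$.

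*Formulas for which every assignment violates at least $m/10$ clauses.* Let $\pi$ be a topological ordering of any repair. For each leaf $y$, the set $R_y$ contains every connector and no hub or joint. All of these vertices are therefore open.

Define an assignment $\alpha_y$ by making $x$ true exactly when all its sink switches lie in $R_y$. If $x$ is true, its sink switches are open. If $x$ is false, the expert's path places all its source switches outside $R_y$, so these are open. Hence every link of a clause violated by $\alpha_y$ has an open interior.

As $y$ advances through the leaves, variables change only from false to true. The leaves at which a given clause is violated therefore form an interval. Split the leaves into consecutive blocks, extending each block for as long as at least $m/20$ clauses are violated throughout it.

At least $m/10$ clauses are violated at the start of a block. If another block follows, then by its start more than $m/20$ of these clauses have ceased to be violated, and they are never violated again. There are consequently at most 20 blocks.

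For each block, apply Lemma 1 to the set $F$ of clauses violated throughout it. Let $Y^*$ consist of the leaves whose hubs avoid all the resulting sets $Z$. Then

$$|Y^*|\ge(1-20\eta)mB\ge(1-\varepsilon/2)^2n\ge(1-\varepsilon)n.$$

Suppose $y',y\in Y^*$, with $y'$ preceding $y$. Their hubs are equal, or are joined by at most $2\log_2m+3$ links that are open for $R_y$. So $y'\sim_{R_y}y$, and by (F) the repair contains $y'\to y$. This proves (N). ∎

One might hope to escape the bound by ignoring weak dependences. For a distribution $\mathbb P$, let $D(H)$ be the infimum of $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ over distributions $\mathbb Q$ that factorise according to $H$.

**Proposition 2. (Approximate fit is also hard).** For every $\beta\in(0,1)$ there are constants $K$ and $\gamma>0$ with the following property. Given $G$ and $G_0$ satisfying I–III, and a linear Gaussian model on $G$ with coefficients $\pm1$ and unit noise variances, it is NP-hard to distinguish between these cases:

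- (Y′) Some DAG $H\supseteq G_0$ of in-degree at most $K$ has $D(H)=0$.
- (N′) Every DAG $H\supseteq G_0$ of in-degree at most $n^\gamma$ has $D(H)\ge n^{1-\beta}$.

For comparison, the unrepaired diagram has $D(G_0)\le D(\varnothing)\le(n/2)\log3$. Here $\varnothing$ is the empty graph, and the bound holds because the covariance matrix has determinant one and diagonal entries at most three.

*Proof:* Use the construction above with $\varepsilon=1/2$, and call its size $n_0$. Give each edge into a leaf a positive coefficient, and give the two edges into any other sink opposite signs. We allow any magnitudes in $[1/2,1]$. The argument thus covers the coefficients $\pm1$, and also faithful models, since almost every choice is faithful (15).

In the unsatisfiable case, take $y',y\in Y^*$ as above, with hubs $h',h$, and put $A=R_y\setminus\{y,y'\}$. Given $X_A$, the sources outside $A$ have precision matrix

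$$\Omega=I+\sum_{\text{sinks }z\in A}\theta_z\theta_z^{\top},$$

where $\theta_z$ lists the coefficients of those sources in the equation for $z$.

We can write $\Omega=(\Delta+1)I-M$, where $M$ is symmetric and entrywise non-negative. The entry of $M$ for two sources with a common child in $A$ is at least $1/4$. Since $\Omega$ is positive definite, the Perron–Frobenius theorem shows that $M$ has spectral radius below $\Delta+1$. Therefore

$$\Omega^{-1}=\sum_{k\ge0}(\Delta+1)^{-k-1}M^k.$$

An open link takes at most six steps from source to source. Hence $(\Omega^{-1})_{hh'}\ge(4\Delta+4)^{-\ell-1}$ for some $\ell\le6(2\log_2m+3)$.

Given $X_A$, the two leaves have covariance at least $(\Omega^{-1})_{hh'}/4$ and variances at most two. Writing $\rho$ for their partial correlation, we obtain

$$I(X_y;X_{y'}\mid X_A)=-\tfrac12\log(1-\rho^2)\ge\rho^2/2\ge n_0^{-\kappa}$$

for a constant $\kappa$.

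Now take $n_0^k$ independent copies of the model, where $k$ is a fixed integer with $k+1\ge(\kappa+1)/\beta$. Keep the paths through the switches separate. Use a single main path through all connectors, then all leaves, then all hubs and joints, as before. Conditions I–III persist, $n=n_0^{k+1}$, and a satisfying assignment gives (Y′) by the same ordering argument.

For (N′), put $\gamma=1/(2k+2)$, so that $n^\gamma=\sqrt{n_0}<n_0/2-1$. Take a topological ordering of $H$, and define $Y^*$ within each copy. The last member $y$ of $Y^*$ has a non-parent $y'\in Y^*$. By the chain rule for relative entropy and mutual information,

$$D(H)\ge\sum_v I\big(X_v;X_{R_v\setminus(\mathrm{Pa}_H(v)\cup\{v\})}\mid X_{\mathrm{Pa}_H(v)}\big),$$

and the term for $y$ is at least $I(X_y;X_{y'}\mid X_{R_y\setminus\{y,y'\}})$. The copies are independent, so this is at least $n_0^{-\kappa}$. Summing over copies gives $D(H)\ge n_0^{k-\kappa}\ge n^{1-\beta}$. ∎

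## 4. VETTING A DIRECTIONALLY INFORMED EXPERT

To locate the boundary we need a positive result without the reversed edge. Proposition 3 of the corrected supplement to (1) cannot be used as printed. Let the only true edge on $\{i,j,k\}$ be $j\to i$, and let the expert's only edge be $k\to j$. Assumption (A3) holds, because $j$ has no true parent. PC-VET separates $i$ and $k$ by the empty set and returns $k\to j\leftarrow i$, although $G\cup G_0$ is $k\to j\to i$.

In this example both diagrams are sparsest repairs, and they lie in different vetting equivalence classes. We therefore describe all sparsest repairs together.

**Proposition 3. (Complete vetting without (A3)).** Suppose that $G\cup G_0$ is acyclic. Then $G\cup G_0$ is a sparsest repair, and all sparsest repairs have the same skeleton. Given $G_0$ and any DAG Markov equivalent to $G$, one can compute in polynomial time this skeleton and the directed edges common to all sparsest repairs.

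We begin by finding an equivalent DAG that is compatible with the expert, adapting (7). The *pattern* of $G$ is its skeleton with only the edges of v-structures directed. It determines the Markov equivalence class, and is determined by it (16). Repeatedly delete from the pattern a vertex $v$ such that, among the remaining vertices:

- $v$ has no child in the pattern or in $G_0$;
- every undirected neighbour of $v$ is adjacent to every other neighbour of $v$ in the pattern.

Such a vertex always exists, since the last remaining vertex in a topological ordering of $G\cup G_0$ qualifies. Direct each edge towards whichever of its ends was deleted first. The first condition preserves all v-structures and gives compatibility with $G_0$. The second prevents new v-structures.

Repairs depend only on d-separations, so we may replace $G$ by this DAG. We may thus assume that $G$ and a topological ordering $\sigma$ of $G\cup G_0$ are known. Inequalities between vertices below refer to $\sigma$.

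Let $\Sigma$ be the skeleton of $G\cup G_0$. Each $G_\pi$ contains all adjacencies of $G$, so each repair contains $\Sigma$. Since $G\cup G_0$ is a repair, the sparsest repairs are exactly those with skeleton $\Sigma$.

Call $v\in R$ *terminal* in $R$ if it has no $G_0$-child in $R$ and $uv\in\Sigma$ whenever $u\sim_R v$. Call an ordering of $R$ *optimal* if each vertex is terminal in the set formed by itself and its predecessors. By (F), the sparsest repairs are the orientations of $\Sigma$ along optimal orderings of $V$. We repeatedly use the following observation:

(∗) If $v$ is terminal in $R$, $u\in R$, $v<u$ and $uv\in\Sigma$, then $v\to u$ is an edge of $G$.

This holds because $v\to u$ belongs to $G\cup G_0$ but not to $G_0$.

Call $R$ *good* if the restriction of $\sigma$ to $R$ is optimal. Call a walk *low* if none of its vertices comes after both of its ends in $\sigma$. Every vertex of a walk is an ancestor of an end or of a collider. It follows that $R$ is good if and only if any two vertices of $R$ joined by a low $R$-walk are adjacent in $\Sigma$.

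**Lemma 2.** A set that has an optimal ordering is good.

*Proof:* Take a low $R$-walk from $x$ to $y$, with $x<y$, and let $c$ be last in the optimal ordering of $R$. If $c$ is $x$ or $y$, then $xy\in\Sigma$ because $c$ is terminal.

Otherwise we find a low $(R-c)$-walk from $x$ to $y$, and conclude by induction on $|R|$. If the walk misses $c$, it already serves. If it visits $c$, then $c\sim_R y$ and $c<y$, so $c\to y$ by (∗). Follow the walk to its first visit to $c$, and then take this edge. ∎

Call $v$ *removable* from $R$ if it is terminal in $R$ and $R-v$ is good. By Lemma 2, the optimal orderings of $V$ are exactly the reversals of sequences that empty $V$ by deleting removable vertices. The key point is that deleting one removable vertex never obstructs another. In other words, these sequences form an antimatroid (17).

**Lemma 3.** If distinct vertices $v$ and $w$ are removable from $R$, then $w$ is removable from $R-v$.

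*Proof:* Note first that if $v\sim_R w$, then $v$ and $w$ are adjacent in $G$. This follows from (∗) applied to the earlier of the two.

*Step 1: $w$ is terminal in $R-v$.* Take an $(R-v)$-walk from $w$ to another vertex $u\in R-v$. We must show that $uw\in\Sigma$. If the walk misses $v$, it is an $R$-walk and we are done.

Otherwise, the part up to its first visit to $v$ shows that $w\sim_R v$, so $w$ and $v$ are adjacent in $G$. Form a new walk from this edge, followed by the part from the last visit to $v$ onwards. If $v$ is a collider on the new walk, it is an $R$-walk, and again we are done.

If not, it is an $(R-v)$-walk. When it is low, $uw\in\Sigma$ because $R-v$ is good. When it is not low, its greatest vertex $c$ is a collider, and the part from $w$ to $c$ is low. So $wc\in\Sigma$, and $w\to c$ by (∗). This edge, followed by the part from $c$ to $u$, is an $R$-walk. Hence $uw\in\Sigma$.

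*Step 2: $R-v-w$ is good.* This assertion is symmetric, so assume $v<w$. Take a low $(R-v-w)$-walk from $x$ to $y$, where $x<y$ both lie in $R-v-w$. If it misses $v$ or $w$, then $xy\in\Sigma$ because $R-w$ and $R-v$ are good.

Otherwise, some stretch of it is an $R$-walk between $v$ and $w$, so $v\to w$ in $G$. This has the following consequence:

(†) If $c\in R-v-w$ is reached from $w$ by a directed path with interior outside $R$, then $v\to c$ in $G$.

Indeed, prefixing the edge $v\to w$ gives a low $(R-w)$-walk, so $vc\in\Sigma$ and (∗) applies.

Let $p$ be the last of $v,w$ visited by the walk. Then $p\sim_R y$ and $p<y$, so $p\to y$ by (∗). Using (†) if $p=w$, we obtain $v\to y$ in either case.

Let $P$ be the part of the walk from $x$ to its first visit to $\{v,w\}$. We form a low $(R-v)$-walk from $x$ to $y$ as follows:

- If $P$ ends at $v$, append $v\to y$.
- If $P$ ends with an edge into $w$, append $w\leftarrow v\to y$.
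- If $P$ ends with an edge out of $w$, trace it back from $w$ until reaching a collider or its initial vertex. Call this vertex $c$. By (†), $v\to c$. Follow $P$ up to $c$, and append $c\leftarrow v\to y$.

Since $R-v$ is good, $xy\in\Sigma$. ∎

*Proof of Proposition 3:* Fix a vertex $i$. Starting from $V$, delete removable vertices other than $i$ until there are none. By Lemma 3, any two possible next deletions can be performed in either order. Induction on the size of the current set then shows that the final set, $R(i)$, does not depend on the choices made.

Every deletion sequence that spares $i$ extends to one that ends at $R(i)$. Moreover, every deletion sequence can be continued until the set is empty, because the greatest vertex of a good set is removable. Thus some optimal ordering puts $i$ before $j$ if and only if $j\notin R(i)$.

An edge $ij\in\Sigma$ is therefore directed $j\to i$ in all sparsest repairs exactly when $j\in R(i)$. Each test of removability takes $O(n^2)$ d-separation checks in a known DAG. ∎

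## 5. ADDITIONAL RESULTS FOR EXPERTS WITHOUT SUPERFLUOUS EDGES

The expert in Proposition 1 asserts many edges that are absent from the truth but compatible with its order. On their own, such edges are covered by Proposition 3. They are nevertheless needed for the gap in Proposition 1.

**Proposition 4. (A single false edge).** Suppose that $G$ has in-degree $q$, and that all edges of $G_0$ except one belong to $G$. Given $G$, $G_0$ and a number $K$ such that some repair has in-degree at most $K$, one can find a repair of in-degree at most $K+q+1$ in time $n^{K+O(1)}$.

*Proof:* Let the false edge be $t\to s$. If $s$ is not an ancestor of $t$, return $G\cup G_0$. Otherwise let $W$ consist of $t$ and its ancestors. Neighbourhoods $N(\cdot)$ and connectivity below refer to the moral graph of $G[W]$.

Suppose $t\in R$. By the moralisation criterion (18), two vertices of $R\cap W$ satisfy $x\sim_R z$ if they are joined in this graph by a path with interior outside $R$. The converse holds when also $R\subseteq W$.

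Following (8), define a connected set $X\subseteq W-t$ recursively to be *feasible* if:

- $|N(X)|\le K$, and $X$ contains all $G_0$-children in $W$ of its members;
- some $x\in X$ has no $G_0$-parent in $X$, and every component of $X-x$ is feasible.

A connected set is determined by its neighbourhood and one member. There are thus $n^{K+O(1)}$ candidates, and dynamic programming finds all feasible sets.

Take a topological ordering of a repair of in-degree at most $K$, and a final segment that omits $t$. We claim that each component $X$ of its intersection with $W$ is feasible. Let $x$ be the first vertex of $X$. Every member of $N(X)$ is a parent of $x$ in the repair, by (F). The expert's edges out of $X$ are true edges and point forwards, so those ending in $W$ remain in $X$. The vertex $x$ has no $G_0$-parent in $X$, and the components of $X-x$ are feasible by induction. Since $s$ follows $t$, some feasible set contains $s$.

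Choose such a set $X$, and a topological ordering $\sigma$ of $G$. Let $\pi$ list $W\setminus X$ according to $\sigma$, then $X$, then $V\setminus W$ according to $\sigma$. Within $X$, list the chosen vertex $x$ first and the components of $X-x$ recursively. This is a topological ordering of $G_0$. We bound the number of parents in $G_\pi$.

- A vertex outside $W$ has only its true parents.
- A vertex of $X$ has as parents the neighbourhood of the feasible set in which it was chosen first. It therefore has at most $K$.
- For $v\in W\setminus X$, an $R_v$-walk ending at $v$ has all its non-colliders in $X$, and has no collider that is a child of $v$. It is either a single edge, or it reaches $X$ in one step or through one collider. The parents of $v$ therefore lie in $\mathrm{Pa}_G(v)\cup N(X)$.

Adding $G_0$ introduces at most the one edge $t\to s$. ∎

## 6. DISCUSSION

Unless P = NP, no efficient method that only adds edges can guarantee any fixed fractional saving over the full diagram for strongly incorrect experts. This holds even with the true graph in hand and a bounded in-degree repair available, provided the constant degree bounds are large enough. Such a method cannot be obtained by improving the independence tests or the orientation rules of PC-VET. The result applies equally to other procedures that seek a sparse Markov DAG containing a list of required edges.

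Permission to withdraw one edge removes the difficulty under condition III. One can try each expert edge in turn and run the first procedure of Sec. 4 without it. That procedure finishes exactly when the remaining diagram is compatible with some DAG equivalent to the truth. The computational cost thus comes from never contradicting the expert.

Repairs should be interpreted with care. For a strongly incorrect expert, no repair contains the true DAG, so a repair is only a statistical model. For a directionally informed expert, Proposition 3 ensures that every directed edge it reports belongs to $G\cup G_0$. It does not ensure that every sparsest repair contains $G$, which already fails for two dependent variables and an empty expert diagram. Our lower bounds are worst-case statements, and we have not analysed the algorithms at finite sample sizes.

## 7. ALGORITHM FOR DIRECTIONALLY INFORMED EXPERTS

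The input is $G_0$ and the pattern of the true DAG. The latter can be obtained from the oracle PC algorithm (15), in polynomial time when the true degree is bounded.

```
Stage I: Finding a compatible ordering
  Eliminate the vertices of the pattern as in Sec. 4
  σ ← reverse of the elimination order
  Σ ← union of the skeletons of the pattern and G0

Stage II: Finding the common directions
  for each vertex i do
      R ← V
      while some v ≠ i is removable from R do
          R ← R − v
      end
      direct j → i for every j in R with ij in Σ
  end

return the partially directed graph on Σ
```
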